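# The job Sequencing and tool Switching Problem is NP-hard to approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known integer programming formulations of the job Sequencing and tool Switching Problem (SSP) have weak linear relaxations. We show that, in the worst case, this weakness cannot be removed. Let $n$ be the number of jobs, let the magazine capacity be part of the input, and fix $\varepsilon>0$. Unless $\mathcal P=\mathcal{NP}$, every lower bound computable in polynomial time falls short of the optimum by a factor $n^{1-\varepsilon}$ on infinitely many instances. Under the same assumption, no polynomial-time algorithm has approximation ratio $n^{1-\varepsilon}$, even if its magazine is enlarged by any constant factor. The exponent 1 is best possible, and the inapproximability also holds for job grouping. The reduction is deterministic. It starts from the hardness of Uniform Sparsest Cut, established in recent preprints, which we use as a black box.

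*Keywords:* Job sequencing; Tool switching; Job grouping; Integrality gap; Hardness of approximation

## 1. Introduction

A flexible machine can process a job only when all the tools required by that job are in its magazine. The magazine has limited capacity, so tools must be exchanged as production proceeds, and the number of exchanges depends on the order of the jobs. The same situation arises when a computer may reorder tasks that each need several pages in fast memory. The *job Sequencing and tool Switching Problem* (SSP) asks for an order of the jobs and a loading of the magazine that minimize the number of tool insertions, or *switches*.

Table 1 shows a small instance. Processing the jobs as listed takes 8 switches, including the initial loading. The order $1,3,5,2,4,6$ takes 6, because it splits the jobs into two *batches*, each served by one loading of the magazine.

**Table 1.** An instance of the SSP with magazine capacity 3.

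| Job | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Tools | 1, 2 | 4, 5 | 1, 3 | 4, 6 | 2, 3 | 5, 6 |

Tang and Denardo (1988) gave the first integer programming formulation of the SSP and showed that a greedy rule finds the best loading for a fixed order. Crama, Kolen, Oerlemans, and Spieksma (1994) proved the problem $\mathcal{NP}$-hard. Laporte, Salazar-González, and Semet (2004) proposed a formulation based on the Traveling Salesman Problem. Catanzaro, Gouveia, and Labbé (2015) developed three provably tighter formulations, and reported that their gaps were still very large. Work on exact methods continues; see, e.g., Locatelli, Côté, and Coelho (2026).

Less is known about guarantees. Crama and van de Klundert (1999) showed that the standard heuristics have poor worst-case ratios. They also obtained negative results for tool management problems by relating them to Clique and Set Covering. To our knowledge, the literature rules out neither a constant-factor approximation for the SSP nor a tractable formulation with constant integrality gap.

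In this article we determine the best possible exponent of both guarantees. For $n$ jobs and $m$ tools, we prove that it is $\mathcal{NP}$-hard to distinguish between the following cases:

- $n^{\varepsilon}$ switches suffice with a magazine of size $\varepsilon m$;
- $n^{1-\varepsilon}$ switches are necessary even with a magazine of size $(1-\varepsilon)m$.

Reloading the magazine for every job is already within a factor $n$ of the optimum. Hence, unless $\mathcal P=\mathcal{NP}$, no efficient algorithm or relaxation improves on the trivial guarantee by a power of $n$.

Our starting point is the constant-factor hardness of Uniform Sparsest Cut (OpenAI, 2026), in the form given by Bonnet (2026). Jansen and Ohnesorge (2027) used it to construct layered graphs for precedence scheduling, by means of words whose letters are sets of one or two vertices. Our first step is a construction of the same kind, which we analyze with the coupling method of Marton (1986). Our second step follows the way Zuckerman (2007) combines condensers with expander walks.

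The closest result of comparable strength is the $n^{1-\varepsilon}$ hardness of biclique problems under the Small Set Expansion Hypothesis and $\mathcal{NP}\not\subseteq\mathcal{BPP}$ (Manurangsi, 2018). A biclique corresponds to a single large batch, whereas a cheap sequence has to serve *every* job. We obtain this by assembling each job from a small multiple of $\log n$ parts, almost all of which belong to a bounded number of types.

In Section 2 we introduce the notation and state the results that we quote. In Section 3 we present the reduction. In Section 4 we derive its consequences for algorithms and formulations, and give a nearly matching upper bound.

## 2. Notation and previous results

### 2.1. Solutions and batches

Let $J=\{1,\dots,n\}$ be the set of jobs and $T$ a set of $m$ tools. Job $j$ requires a nonempty set $T_j\subseteq T$. For a capacity $C\ge\max_j|T_j|$, a *solution* consists of an order $j_1,\dots,j_n$ of the jobs and sets $S_1,\dots,S_n\subseteq T$ with $T_{j_i}\subseteq S_i$ and $|S_i|\le C$. Its cost is $\sum_i|S_i\setminus S_{i-1}|$, where $S_0=\emptyset$. We denote the minimum cost by $\mathrm{OPT}(C)$.

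A *batch* is a set of jobs that together require at most $C$ tools. The *job grouping problem* asks for the minimum number $G(C)$ of batches that partition $J$. The following relation is standard.

**Proposition 1.** $G(C)\le \mathrm{OPT}(C)\le C\cdot G(C)$.

**Proof.** Cut an optimal sequence before each position at which a tool is inserted. The first position is one of these, so there are at most $\mathrm{OPT}(C)$ pieces, and each piece is a batch. Conversely, processing batches one after another takes at most $C$ insertions per batch. □

The *density* of a subset $X$ of a finite set $\Omega$ is $|X|/|\Omega|$. Two cases are *$\mathcal{NP}$-hard to distinguish* if a deterministic polynomial-time reduction maps satisfiable 3SAT formulas to the first and unsatisfiable ones to the second. Inputs of bounded size can be decided by enumeration, so we always assume that they are sufficiently large.

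### 2.2. A gap for sparse cuts

Consider a graph on a vertex set $V$ with nonnegative rational edge weights $w$. For $A\subseteq V$, let $\mu(A)=|A|/|V|$, and let $w(\partial A)$ be the weight of the edges with exactly one end in $A$.

**Theorem A** (OpenAI, 2026; Bonnet, 2026). *There is a constant $\tau\in(0,1/2)$ such that for every $h\ge1$ there is a constant $L\ge 1$ for which the following cases are $\mathcal{NP}$-hard to distinguish, on graphs of total edge weight at most $L$.*

- *Yes: some $U\subseteq V$ satisfies $\tau\le\mu(U)\le1-\tau$ and $w(\partial U)\le1$.*
- *No: every $A\subseteq V$ satisfies $w(\partial A)\ge h\,\mu(A)(1-\mu(A))$.*

This is OpenAI's theorem together with two features of its construction, namely constant balance and constant total weight. We have scaled the weights so that the Yes bound is 1. See Bonnet (2026, Lemma 3) and Jansen and Ohnesorge (2027, Appendix A). Rashkovits (2026, Section 3.7) derives a vertex-weighted version for one value of $h$. These sources are preprints, and we do not reprove the theorem.

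### 2.3. Condensers and expanders

We use condensers with a constant number of seeds.

**Theorem B** (Raz, 2005; see also Zuckerman, 2007). *For all constants $\rho,\beta,\xi\in(0,1)$ there is an integer $d$ such that, for all sufficiently large $\ell$, there is a polynomial-time computable map*
$$\mathrm{Cond}:\{0,1\}^{\ell}\times\{1,\dots,d\}\to\{0,1\}^{\ell'},\qquad \ell'=\Theta(\ell),$$
*with the following property. Let $j$ be uniform on a set of at least $2^{\rho\ell}$ strings, and let $z$ be independent and uniform on $\{1,\dots,d\}$. Then $\mathrm{Cond}(j,z)$ is within total variation distance $\xi$ of a distribution that gives every string probability at most $2^{-(1-\beta)\ell'}$.*

For every even $a$ there is an explicit 8-regular multigraph on $2^a$ vertices whose transition matrix has all nontrivial eigenvalues at most $5\sqrt2/8$ in absolute value (Gabber & Galil, 1981; Hoory, Linial, & Wigderson, 2006, Section 8). Since $(5\sqrt2/8)^6<1/2$, its $6u$-th power has degree $2^{18u}$ and nontrivial eigenvalues at most $2^{-u}$ in absolute value. We denote this power by $H_{a,u}$.

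## 3. A new reduction for the SSP

### 3.1. From cuts to tool sets

We first construct the parts from which jobs will be assembled. In the next proposition it is essential that $s$ can be made arbitrarily small without increasing $q$.

**Proposition 2.** *Fix an integer $q\ge2$ and $s\in(0,1)$. Given a finite set $\Omega$ and, for each $y\in\Omega$, a nonempty set $\Gamma(y)\subseteq\Omega$ of density at most $2/q$, the following cases are $\mathcal{NP}$-hard to distinguish.*

- *Yes: there are sets $K_1,\dots,K_q\subseteq\Omega$ of density at most $2/q$, and a set $Z\subseteq\Omega$ of density at most $s$, such that every $\Gamma(y)$ with $y\notin Z$ is contained in one of $K_1,\dots,K_q$.*
- *No: for every $K\subseteq\Omega$ of density at most $1-s$, the set $\{y:\Gamma(y)\subseteq K\}$ has density less than $s$.*

**Proof.** *Constants.* Choose a rational $\gamma$ and then an integer $h$ with
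$$0<\gamma\le\frac{\sqrt\tau}{20q},\qquad h\ge\frac{144\ln(1/s)}{\gamma^2}. \tag{1}$$
Let $L$ be given by Theorem A. Choose an integer $k$ so large that, with $\theta=\gamma/k$,
$$\theta h\le1,\qquad 4\theta L\le\min\{\tau,1/q\},\qquad \gamma k\ge 2/s,\qquad k\ge2\gamma hL. \tag{2}$$

*Letters.* Take an instance of Theorem A with $N=|V|\ge4q$, and let $M$ be the least multiple of $N$ that is at least $N^2/\theta^2$. We form a set $E$ of *letters*, each of which has a *tail* and a *head* in $V$, called its *ends*. It contains:

- $M/N$ letters with tail and head $v$, for each $v\in V$;
- $\lfloor\theta Mw_{uv}\rfloor$ letters with tail $u$ and head $v$, for each ordered pair $u\ne v$.

There are at most $2\theta LM$ letters of the second kind, so $M\le|E|\le2M$. For $A\subseteq V$, let $\pi(A)$ be the fraction of letters with tail in $A$. Let $b(A)$ be the fraction with tail outside $A$ and head in $A$. Counting gives
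$$|\pi(A)-\mu(A)|\le2\theta L,\qquad \tfrac12\theta\,w(\partial A)-\theta^2\le b(A)\le\theta\,w(\partial A). \tag{3}$$

*Words.* Let $\Omega=E^{k^2}$, which has polynomial size because $k$ is a constant. A letter $e$ *matches* a letter $f$ if the tail of $e$ is an end of $f$. Define
$$\Gamma(y)=\{x\in\Omega:\ x_i\text{ matches }y_i\text{ for all but at most }\gamma k\text{ positions }i\}.$$
This set contains $y$. By (2) and (3), a uniform letter matches a given letter with probability at most $2/N+2\theta L\le1/q$. A word in $\Gamma(y)$ has at least $k^2/2$ matches, so Markov's inequality shows that $\Gamma(y)$ has density at most $2/q$.

*The Yes case.* Let $\varphi(x)$ be the number of letters of $x$ with tail in $U$. Let $c(y)$ be the number of letters of $y$ whose tail and head lie on different sides of $U$.

For uniform $y$, the variable $c(y)$ is binomial. By (3), its mean and variance are at most $2\theta k^2=2\gamma k$. By Chebyshev's inequality, the set $Z=\{y:c(y)>3\gamma k\}$ has density at most $2/(\gamma k)\le s$.

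If $x_i$ matches $y_i$ and both ends of $y_i$ lie on one side of $U$, then the tails of $x_i$ and $y_i$ lie on that side. Hence
$$|\varphi(x)-\varphi(y)|\le4\gamma k\qquad\text{for all }y\notin Z,\ x\in\Gamma(y). \tag{4}$$

For uniform $x$, the variable $\varphi(x)$ is binomial with $k^2$ trials and success probability $\pi(U)\in[\tau/2,1-\tau/2]$. Its standard deviation is at least $k\sqrt\tau/2$. A binomial variable takes each value with probability at most the reciprocal of its standard deviation, here at most $2/(k\sqrt\tau)$.

Put $t_0=0$. For $r=1,\dots,q$, let $t_r$ be the least integer with $\Pr[\varphi\le t_r]\ge r/q$. Then $t_q=k^2$ and $\Pr[t_{r-1}<\varphi<t_r]\le1/q$. Define
$$K_r=\{x:\ t_{r-1}-4\gamma k\le\varphi(x)\le t_r+4\gamma k\}.$$
Since $\gamma k\ge1$, the density of $K_r$ is at most
$$\frac1q+2(4\gamma k+1)\frac{2}{k\sqrt\tau}\le\frac1q+\frac{20\gamma}{\sqrt\tau}\le\frac2q .$$
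Every $y\notin Z$ satisfies $t_{r-1}\le\varphi(y)\le t_r$ for some $r$, and then $\Gamma(y)\subseteq K_r$ by (4).

*The No case: one position.* Write $p^*=\min\{p,1-p\}$ for $p\in[0,1]$. The No condition gives $w(\partial A)\ge h\mu(A)^*/2$. Together with (3) and $hL\ge1$, this yields
$$b(A)\ge\frac{\theta h}{4}\,\pi(A)^*-2\theta^2hL\qquad\text{for all }A\subseteq V. \tag{5}$$

Let $\nu$ be the uniform distribution on $E$, and let $P$ and $Q$ be arbitrary distributions on $E$. Put $\kappa=\mathrm{KL}(P\|\nu)+\mathrm{KL}(Q\|\nu)$, where KL denotes relative entropy with natural logarithms. We claim that some coupling of $e\sim P$ and $f\sim Q$ satisfies
$$\Pr[e\text{ does not match }f]\le\frac{36\kappa}{\theta h}+\theta^2hL. \tag{6}$$

Let $E_A$ be the set of letters with tail in $A$, and $E'_A$ the set of letters with an end in $A$. By the max-flow min-cut theorem, the least mismatch probability over all couplings is
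$$\max_{A\subseteq V}\ \bigl(P(E_A)-Q(E'_A)\bigr).$$

The standard inequality $\sum_e(\sqrt{P(e)}-\sqrt{\nu(e)})^2\le\mathrm{KL}(P\|\nu)$ and the triangle inequality give $|\sqrt{P(F)}-\sqrt{\nu(F)}|\le\sqrt\kappa$ for every $F\subseteq E$. Applying this to $F$ and to its complement, we obtain
$$|P(F)-\nu(F)|\le2\sqrt{\nu(F)^*\kappa}+\kappa .$$
The same holds for $Q$.

Fix $A$, and write $p=\pi(A)$ and $b=b(A)$. We have $\nu(E_A)=p$, $\nu(E'_A)=p+b$ and $(p+b)^*\le p^*+b$. Therefore
$$
\begin{aligned}
P(E_A)-Q(E'_A)&\le-b+4\sqrt{p^*\kappa}+2\sqrt{b\kappa}+2\kappa\\
&\le-\frac b2+4\sqrt{p^*\kappa}+4\kappa\\
&\le\theta^2hL-\frac{\theta h}{8}p^*+4\sqrt{p^*\kappa}+4\kappa\\
&\le\theta^2hL+\frac{32\kappa}{\theta h}+4\kappa .
\end{aligned}
$$
The second and fourth lines use the arithmetic–geometric mean inequality, and the third uses (5). As $\theta h\le1$, this proves (6).

*The No case: all positions.* Let $X,Y\subseteq\Omega$ have density at least $s$. We generate two words $x$ and $y$ one position at a time. At position $i$, let $P_i$ be the law of the $i$th letter of a uniform element of $X$, given the prefix of $x$ generated so far. Define $Q_i$ in the same way from $Y$ and $y$. Draw $(x_i,y_i)$ from the coupling in (6).

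The resulting $x$ is uniform on $X$, and $y$ is uniform on $Y$. By the chain rule for relative entropy,
$$\sum_i\mathbb E\bigl[\mathrm{KL}(P_i\|\nu)+\mathrm{KL}(Q_i\|\nu)\bigr]=\ln\frac{|\Omega|}{|X|}+\ln\frac{|\Omega|}{|Y|}\le2\ln(1/s).$$
By (6), (1) and (2), the expected number of mismatches is at most
$$\frac{72\ln(1/s)}{\theta h}+k^2\theta^2hL=\frac{72k\ln(1/s)}{\gamma h}+\gamma^2hL\le\gamma k .$$
Hence $x\in\Gamma(y)$ for some $x\in X$ and $y\in Y$.

Finally, let $K$ have density at most $1-s$. No such pair exists for $X=\Omega\setminus K$ and $Y=\{y:\Gamma(y)\subseteq K\}$. Since $X$ has density at least $s$, the set $Y$ has density less than $s$. □

### 3.2. A table with few columns

The parts of the jobs will be listed in a table with one row per job and entries in $\Omega$. For the Yes case, the table must have few columns. For both cases, only few rows may have many entries in prescribed small sets.

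**Proposition 3.** *For all $\rho,\delta,\eta\in(0,1)$ there is $s\in(0,\delta]$ with the following property. Given a sufficiently large set $\Omega$, one can construct, in time polynomial in $|\Omega|$, a table $(y_{ji})$ with entries in $\Omega$, $n$ rows and $D\ge1$ columns, such that:*

1. *$|\Omega|\le n^\rho$ and $D\le\eta\log_2n$;*
2. *for all $Z_1,\dots,Z_D\subseteq\Omega$ of density at most $s$, at most $n^\rho$ rows $j$ satisfy $|\{i:y_{ji}\in Z_i\}|\ge\delta D$.*

**Proof.** Apply Theorem B with $\rho$, $\beta=\delta/200$ and $\xi=\delta/4$. This fixes $d$ and the constants in $\ell'=\Theta(\ell)$. Choose an integer $u\ge8/\delta$ so large that
$$d\left(1+\frac{\ell'}{18u}\right)\le\eta\ell$$
for all large $\ell$. Put $s=2^{-u-1}$, which is at most $\delta$.

Let $a$ be the least even integer with $2^a\ge|\Omega|$. Take $\ell$ to be a constant multiple of $a$, large enough that $\rho\ell\ge a$ and $\ell'\ge2a$. Put $n=2^\ell$, which is polynomial in $|\Omega|$.

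Label the vertices of $H_{a,u}$ by elements of $\Omega$, using each label at most $\lceil2^a/|\Omega|\rceil$ times. A set of labels of density at most $s$ then occupies a vertex set of density at most $2s=2^{-u}$. Let
$$R=1+\left\lfloor\frac{\ell'-a}{18u}\right\rfloor\ge\frac{\ell'}{36u}.$$
A string of $\ell'$ bits describes a walk with $R$ vertices in $H_{a,u}$: the first $a$ bits give the starting vertex, each step uses $18u$ bits, and any remaining bits are ignored.

The rows of the table are the strings $j\in\{0,1\}^\ell$. The columns are the pairs $(z,r)$ with $1\le z\le d$ and $1\le r\le R$. The entry in row $j$ and column $(z,r)$ is the label of the $r$th vertex of the walk $\mathrm{Cond}(j,z)$. Thus $D=dR$, and property 1 holds.

To prove property 2, fix the sets $Z_{(z,r)}$. Call a walk *bad for $z$* if its $r$th label lies in $Z_{(z,r)}$ for at least $\delta R/2$ values of $r$.

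Let $W$ be the transition matrix of $H_{a,u}$, and let $\Pi,\Pi'$ be coordinate projections onto vertex sets of density at most $2^{-u}$. Every positive power $W^g$ is the averaging matrix plus a matrix of spectral norm at most $2^{-u}$. Hence $\|\Pi W^g\Pi'\|\le2^{1-u}$. Multiplying these bounds, a uniform walk visits such sets at $t$ prescribed positions with probability at most $2^{-u}2^{(1-u)(t-1)}\le2^{(1-u)t}$. A union bound over the sets of $t=\lceil\delta R/2\rceil$ positions shows that a uniform walk is bad for a given $z$ with probability at most
$$2^{R}\,2^{(1-u)t}\le2^{2R-u\delta R/2}\le2^{-u\delta R/4}\le2^{-\delta\ell'/144}.$$
So the set $\mathcal B$ of strings whose walk is bad for some $z$ has density at most $d\,2^{-\delta\ell'/144}$.

Suppose that more than $n^\rho$ rows have at least $\delta D$ entries in the prescribed sets. For each such row $j$, the walk $\mathrm{Cond}(j,z)$ is bad for $z$ for at least a $\delta/2$ fraction of the seeds $z$. Choosing $j$ uniformly among these rows and $z$ uniformly, Theorem B gives
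$$\frac\delta2\le\Pr[\mathrm{Cond}(j,z)\in\mathcal B]\le\frac\delta4+d\,2^{-\delta\ell'/144+\delta\ell'/200}.$$
This is false for large $\ell'$. □

### 3.3. The hard instances

**Theorem 1.** *Fix a rational $\varepsilon\in(0,1/2)$. Given $n$ jobs on $m\le n^\varepsilon$ tools, each job requiring at most $\varepsilon m$ tools, the following cases are $\mathcal{NP}$-hard to distinguish.*

- *Yes: for $C=\lfloor\varepsilon m\rfloor$, we have $G(C)\le\mathrm{OPT}(C)\le n^\varepsilon$.*
- *No: for $C'=\lfloor(1-\varepsilon)m\rfloor$, every batch contains at most $n^\varepsilon$ jobs, and hence $\mathrm{OPT}(C')\ge G(C')\ge n^{1-\varepsilon}$.*

**Proof.** Put
$$\rho=\varepsilon/3,\qquad\delta=\varepsilon/2,\qquad q=\lceil4/\varepsilon\rceil,\qquad\eta=\rho/\log_2(q+1).$$
Let $s\le\delta$ be given by Proposition 3. Take an instance $(\Omega,\Gamma)$ of Proposition 2 with parameters $q$ and $s$, and construct the table for $\Omega$.

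We create one copy of $\Omega$ for each column and one job for each row:
$$T=\{1,\dots,D\}\times\Omega,\qquad T_j=\bigcup_{i=1}^D\{i\}\times\Gamma(y_{ji}).$$
The construction takes polynomial time. We have $1\le|T_j|\le2m/q\le\varepsilon m$ and, for large $n$,
$$m=D|\Omega|\le n^\rho\log_2n\le n^\varepsilon .$$

*The Yes case.* Call job $j$ *exceptional* if $y_{ji}\in Z$ for at least $\delta D$ columns $i$. By Proposition 3, there are at most $n^\rho$ exceptional jobs. Put each of them in its own batch.

Give every other job a *type* in $\{0,1,\dots,q\}^D$. Its $i$th coordinate is $0$ if $y_{ji}\in Z$, and otherwise is the least $r$ with $\Gamma(y_{ji})\subseteq K_r$. Consider all the jobs of one type. Fewer than $\delta D$ coordinates of the type are zero. In each remaining copy of $\Omega$, these jobs use only tools from a single set $K_r$. Together they therefore require at most $(\delta+2/q)m\le\varepsilon m$ tools, and so they form a batch.

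The number of types is at most $(q+1)^D\le n^\rho$. Hence $G(C)\le2n^\rho$, and Proposition 1 gives
$$\mathrm{OPT}(C)\le2n^\rho\cdot\varepsilon m\le n^{2\rho}\log_2n\le n^\varepsilon .$$

*The No case.* Let $S\subseteq T$ satisfy $|S|\le(1-\varepsilon)m$, and put $S^{(i)}=\{x:(i,x)\in S\}$. Call column $i$ *deficient* if $S^{(i)}$ has density at most $1-s$. If $f$ is the fraction of deficient columns, then
$$1-2\delta\ge|S|/m\ge(1-f)(1-s)\ge1-f-s,$$
so $f\ge\delta$.

Let $Z_i=\{y:\Gamma(y)\subseteq S^{(i)}\}$ if column $i$ is deficient, and $Z_i=\emptyset$ otherwise. By Proposition 2, every $Z_i$ has density less than $s$. A job with $T_j\subseteq S$ has $y_{ji}\in Z_i$ in every deficient column, and hence in at least $\delta D$ columns. By Proposition 3, there are at most $n^\rho\le n^\varepsilon$ such jobs.

This bounds the size of every batch for capacity $C'$. The bound on $G(C')$ follows, and Proposition 1 gives the bound on $\mathrm{OPT}(C')$. □

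## 4. Consequences for algorithms and formulations

### 4.1. Approximation algorithms

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, $c\ge0$ and $\lambda\ge1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm always returns a solution for capacity $\lfloor\lambda C\rfloor$ of cost at most $m^c\,n^{1-\varepsilon}\,\mathrm{OPT}(C)$. The same holds for job grouping, with $G(C)$ in place of $\mathrm{OPT}(C)$.*

**Proof.** Apply Theorem 1 with a rational $\varepsilon'>0$ such that $(c+2)\varepsilon'<\varepsilon$ and $\lambda\varepsilon'\le1-\varepsilon'$. Run the algorithm with $C=\lfloor\varepsilon'm\rfloor$. In the Yes case its output costs at most $n^{c\varepsilon'+1-\varepsilon+\varepsilon'}<n^{1-\varepsilon'}$. In the No case every solution for capacity $\lfloor\lambda C\rfloor$ costs at least $n^{1-\varepsilon'}$. The argument for $G$ is identical. □

The choice $c=0$ and $\lambda=1$ gives the statement in the title. The corollary also excludes every ratio that is polynomial in the number of tools or in the capacity.

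### 4.2. Analysis of the gap

We now write $\mathrm{OPT}(I)$ for the optimum of an instance $I$, whose description includes the capacity.

**Corollary 2.** *Let $\mathrm{LB}$ be a polynomial-time computable function with $\mathrm{LB}(I)\le\mathrm{OPT}(I)$ for all $I$, and fix $\varepsilon\in(0,1)$. Unless $\mathcal P=\mathcal{NP}$, there are instances with arbitrarily many jobs such that*
$$\mathrm{LB}(I)\le\mathrm{OPT}(I)/n^{1-\varepsilon}.$$

**Proof.** Suppose not. Apply Theorem 1 with a positive rational $\varepsilon'\le\varepsilon/2$ and capacity $\lfloor\varepsilon'm\rfloor$. In the Yes case, $\mathrm{LB}(I)\le n^{\varepsilon'}$. In the No case, $\mathrm{OPT}(I)\ge n^{1-\varepsilon'}$, because reducing the capacity cannot lower the optimum. For large $n$ it follows that $\mathrm{LB}(I)>n^{\varepsilon-\varepsilon'}\ge n^{\varepsilon'}$. Thus $\mathrm{LB}$ distinguishes the two cases. □

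Corollary 2 applies to every linear relaxation that can be built and solved in polynomial time, whatever its variables. This includes the relaxations of Catanzaro et al. (2015), strengthened by any family of valid inequalities with a polynomial-time separation oracle. In the measure used in their experiments, the worst-case gap $(\mathrm{OPT}-\mathrm{LB})/\mathrm{OPT}$ is at least $1-n^{-1+\varepsilon}$ for infinitely many $n$, unless $\mathcal P=\mathcal{NP}$.

Under a stronger assumption, a polynomial amount of branching does not help either. A *certificate system* is a polynomial-time algorithm that receives an instance $I$, a rational $v$ and a certificate, and accepts only if $v\le\mathrm{OPT}(I)$. Branch-and-cut trees form such a system, provided that their cuts, disjunctions and leaf bounds can be checked in polynomial time.

**Corollary 3.** *Fix a certificate system, a polynomial bound on the length of certificates, and $\varepsilon\in(0,1)$. Unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$, there are instances with arbitrarily many jobs on which no certificate within this length proves a bound greater than $\mathrm{OPT}(I)/n^{1-\varepsilon}$.*

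**Proof.** Otherwise, every large No instance in the proof of Corollary 2 has a short certificate for some $v>n^{\varepsilon'}$, and no Yes instance has one. Unsatisfiability would then belong to $\mathcal{NP}$. □

It is customary to assume that no tool set $T_j$ is contained in another. Deleting such dominated jobs one at a time preserves $\mathrm{OPT}$ and $G$ and only decreases $n$. The three corollaries therefore remain valid under this assumption.

### 4.3. A nearly matching bound

**Proposition 4.** *One can compute in polynomial time a solution and a lower bound for the SSP whose values differ by a factor $O(n\log\log n/\log n)$.*

**Proof.** Let $g$ be the largest integer with $g!\le n$, so that $g=\Theta(\log n/\log\log n)$. Split $J$ into $\lceil n/g\rceil$ blocks of at most $g$ jobs. Solve each block exactly by trying all its orders and applying the loading rule of Tang and Denardo (1988).

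Deleting jobs from a solution does not increase its cost, so the largest block optimum is a lower bound on $\mathrm{OPT}(C)$. Concatenating the block solutions costs at most $\lceil n/g\rceil$ times this bound. □

## 5. Conclusion

Starting from the hardness of Uniform Sparsest Cut, we have shown that, unless $\mathcal P=\mathcal{NP}$, the best exponent of $n$ is 1 both for the approximation ratio of the SSP and for the gap of any polynomial-time relaxation. Large worst-case gaps are therefore a property of the problem, and no tractable choice of variables or valid inequalities avoids them.

The results are asymptotic, and the capacity of the hard instances grows with their size. They do not exclude strong formulations for small magazines or for the random instances used as benchmarks. They do show that any substantial guarantee has to exploit some such restriction. It remains open whether the hardness persists when the magazine of the algorithm is enlarged by a fixed power of $m$.
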